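\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\app}[1]{\stepcounter{section}\section*{Appendix \thesection: #1}}

\title{Worst-case coverage of naive prediction regions\\ under covariate measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction regions obtained from the naive conditional density, that is, the density of a response given an error-prone scalar covariate. We ask how often they miss the response when they are evaluated at the true covariate. For Laplace measurement error of any variance, we find the exact worst case over the joint distribution of the response and the true covariate. At every nominal miscoverage level $\alpha<1/2$ it equals
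\[
1-(1-\alpha)\Big/\int_0^1\Big(\frac{1+s^2}{2s^2}\Big)^{\alpha}ds=\Big(1+\frac{\pi}{2}\Big)\alpha+O(\alpha^2),
\]
both for one-sided quantile bounds and for highest density regions. For every error with an even, positive, log-concave density, including normal error, the worst case for one-sided bounds lies between $2\alpha$ and $3\alpha-2\alpha^2$ when $\alpha<1/2$. Highest density regions have no such protection under normal error: their coverage can be arbitrarily close to zero at any reliability ratio below one. As a by-product, we obtain the exact worst-case miscoverage of uncalibrated localized conformal prediction with a scalar covariate and an exponential localizer.
\end{abstract}

\noindent{\bf MSC subject classifications:} Primary 62G15; secondary 62G08.

\noindent{\bf Keywords and phrases:} Highest density region, Laplace error, least favorable distribution, log-concavity, naive estimator.

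\section{Introduction}
\label{s:intro}

A main use of the conditional density $p(y|x)$ of a response $Y$ given a scalar covariate $X$ is to say where a future response will fall. Kernel estimation of $p(y|x)$ goes back to Rosenblatt (1969). Hyndman, Bashtannyk and Grunwald (1996) displayed the estimates through their highest density regions, and conditional quantiles offer another familiar summary.

Suppose that the study records, in place of $X$,
\begin{equation}
W=X+U, \label{eq:model}
\end{equation}
where $U$ has density $f_U$ and is independent of $(X,Y)$. An analyst who overlooks $U$ computes a naive estimator such as
\begin{equation}
\tilde p_1(y|x)=\frac{\sum_{j=1}^n K_1\{(W_j-x)/h_1\}\,h_2^{-1}K_2\{(Y_j-y)/h_2\}}{\sum_{j=1}^n K_1\{(W_j-x)/h_1\}},
\label{eq:naive}
\end{equation}
with kernels $K_1,K_2$ and bandwidths $h_1,h_2$. Its target is the density of $Y$ given $W=x$, written $p^*(y|x)$. Huang and Zhou (2020) corrected (\ref{eq:naive}) and a two-step variant by deconvolution. They compared the naive and corrected estimators, under Laplace and normal errors, in a squared error averaged over the true covariate. Such corrections need the error distribution. Under normal error they also converge slowly, as is unavoidable already for the conditional mean (Fan and Truong, 1993).

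This article asks what can be guaranteed without any correction. If a 95\% prediction region is read off $p^*(y|x)$ and applied to a subject whose covariate is measured exactly, how small can its coverage be? The question arises whenever a model fitted with a crude instrument is later used with a precise one. Since $p^*(y|x)$ can be very far from $p(y|x)$, it is not evident that any coverage remains.

Earlier work on prediction with measurement error treats different problems. When the new covariate is contaminated in the same way as the old ones, no correction is needed (Carroll et al., 2006, Chapter 2); Jiang and Ma (2024) studied prediction intervals in measurement error models. Carroll, Delaigle and Hall (2009) allowed the error distribution to change between fitting and prediction, and corrected the regression estimator accordingly. Einbinder et al.\ (2022) examined the coverage on clean data of regions calibrated with noisy responses.

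The closest work mathematically concerns error-free data. Guan (2023) considered conformal regions based on kernel-weighted quantiles. She showed that, unless the level is recalibrated, their coverage can be arbitrarily poor when the dimension of the covariate is large. Hore and Barber (2025) restored exact validity by randomizing the center of the kernel. In a fixed dimension, a covering argument in the style of Devroye and Wagner (1980) bounds the miscoverage by some multiple of the nominal level, but does not identify the multiple. For posterior predictive $p$-values (Meng, 1994) and for the jackknife+ (Barber et al., 2021) the corresponding factor is two. We show that a factor of two does not suffice here, and we find the exact answer for Laplace error. In that case a naive 95\% highest density region always has coverage at least 87.4\%, and this figure is sharp up to rounding. We know of no earlier guarantee of this kind for the naive conditional density.

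Section~\ref{s:regions} defines two naive regions and their worst-case miscoverage. The main results are stated in Section~\ref{s:theory}. Section~\ref{s:level} uses them to choose a nominal level, first for estimated regions and then for localized conformal prediction. Section~\ref{s:disc} lists what remains open. Proofs are given in the appendices.

\section{Naive prediction regions}
\label{s:regions}

\subsection{The rationale}

Let $f_U$ be bounded, continuous and positive. Whatever the distribution of $(X,Y)$, the variable $W$ has the positive density $f_W(x)=Ef_U(x-X)$. For an event $\mathcal E$ that concerns only error-free variables, we always use the version
\begin{equation}
P(\mathcal E\,|\,W=x)=\frac{E\{f_U(x-X)I(\mathcal E)\}}{f_W(x)}
\label{eq:bayes}
\end{equation}
of the conditional probability, where $I(\cdot)$ is the indicator function. When $(X,Y)$ has a joint density $p(x,y)$, we likewise take $p^*(y|x)=\int f_U(x-x')p(x',y)\,dx'/f_W(x)$.

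A region $C(x)$ that has probability at least $1-\alpha$ under $p^*(\cdot|x)$ satisfies $P\{Y\notin C(W)\}\le\alpha$. Our interest is in $P\{Y\notin C(X)\}$. This probability is averaged over the true covariate, as is the loss used by Huang and Zhou (2020). We first work with $p^*$ itself, so as to separate the effect of measurement error from that of sampling.

\subsection{Two regions and their worst-case miscoverage}

Define
\begin{align*}
F^*(y|x)&=P(Y\le y\,|\,W=x),\\
H^*(y|x)&=\int p^*(y'|x)\,I\{p^*(y'|x)\le p^*(y|x)\}\,dy'.
\end{align*}
The naive one-sided region at nominal miscoverage level $\alpha$ is $\{y:F^*(y|x)>\alpha\}$. The naive highest density region is $\{y:H^*(y|x)>\alpha\}$. Their worst-case miscoverage probabilities at the true covariate are
\begin{equation}
M_1(\alpha)=\sup P\{F^*(Y|X)\le\alpha\},\qquad M_2(\alpha)=\sup P\{H^*(Y|X)\le\alpha\}.
\label{eq:M}
\end{equation}
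The first supremum is over all distributions of $(X,Y)$, and the second is over all joint densities. Rescaling $X$ shows that neither depends on the scale of $U$.

Replacing $Y$ by $-Y$ turns lower prediction bounds into upper ones. Hence an equal-tailed naive interval has miscoverage at most $2M_1(\alpha/2)$.

\section{Coverage properties}
\label{s:theory}

\subsection{Preamble}

We impose no smoothness on the distribution of $(X,Y)$. The only conditions concern the measurement error.

\medskip
\noindent{\bf Conditions U:}
\begin{itemize}
\item[](U1) The density $f_U$ is even and positive on the real line.
\item[](U2) The function $\log f_U$ is concave.
\end{itemize}
Laplace, normal and logistic errors satisfy these conditions, which imply that $f_U$ is bounded, continuous, and vanishes at infinity.

Some restriction like (U2) is needed for a bound that is uniform in the error distribution. If $Y=X$ equals 0 with probability $\theta$ and 1 otherwise, then $F^*(0|0)=\theta f_U(0)/\{\theta f_U(0)+(1-\theta)f_U(1)\}$. The miscoverage is then $\theta$, for any $\theta<1$, as soon as $f_U(0)/f_U(1)$ is small enough.

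We write $\lambda=\mathrm{Var}(X)/\mathrm{Var}(W)$ for the reliability ratio. For $0<\alpha<1/2$, define
\begin{equation}
J(\alpha)=\int_0^1\Big(\frac{1+s^2}{2s^2}\Big)^{\alpha}ds,\qquad B(\alpha)=1-\frac{1-\alpha}{J(\alpha)}.
\label{eq:B}
\end{equation}
Because $\int_0^1\log\{(1+s^2)/(2s^2)\}\,ds=\pi/2$, one has $B(\alpha)=(1+\pi/2)\alpha+O(\alpha^2)$ as $\alpha\to0$.

\subsection{Properties of the one-sided region}

The following theorem, proved in Appendix B, shows that ignoring the error inflates the miscoverage by a factor of less than three.

\begin{theorem}
\label{thm:lc}
Under Conditions U,
\[
2\alpha\le M_1(\alpha)\le 3\alpha-2\alpha^2\qquad\text{for }0<\alpha<1/2,
\]
and $M_1(\alpha)=M_2(\alpha)=1$ for $1/2\le\alpha<1$.
\end{theorem}

Equivalently, for $\alpha<1/2$ the guaranteed coverage lies between $(1-\alpha)(1-2\alpha)$ and $1-2\alpha$. The guarantee disappears exactly at the median. For Laplace error we determine $M_1$ completely in Appendix C.

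\begin{theorem}
\label{thm:lap}
If $U$ has a centered Laplace distribution, then $M_1(\alpha)=B(\alpha)$ for $0<\alpha<1/2$, and the supremum is attained. Its value is unchanged if it is restricted to joint densities whose reliability ratio exceeds a given $\lambda_0<1$.
\end{theorem}

A least favorable distribution is explicit. Take $f_U(u)=e^{-|u|}/2$ and let
\begin{equation}
g(x)=\frac{1}{2J(\alpha)}\,e^{-(1-2\alpha)|x|}\Big(\frac{1+e^{-2|x|}}{2}\Big)^{\alpha}.
\label{eq:g}
\end{equation}
Let $X$ have an atom of mass $1-B(\alpha)$ at zero and the density
\begin{equation}
\alpha(1-\alpha)(1+\tanh|x|)^2g(x)
\label{eq:lf}
\end{equation}
elsewhere, and let $Y=-|X|$. Then $g$ is the density of $W$, and every subject with $X\ne0$ lies exactly on the naive $\alpha$-quantile curve. Thus the worst case occurs when the regression function has a peak at a point where the covariate is concentrated.

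Both upper bounds rest on a reduction given in Appendix A. By solving two linear complementarity problems, we show that one may assume that all covered subjects share one covariate value. Theorem~\ref{thm:lc} then follows from the monotone likelihood ratio property. Theorem~\ref{thm:lap} needs more, because the responses on the two sides of that value can be interleaved in any order. We construct a function that bounds the effect of all these orders at once.

\subsection{Properties of the highest density region}

A highest density region ranks the possible responses differently at different values of $x$, so the results above do not apply to it directly. Under Laplace error this additional freedom does not change the worst case, as we show in Appendix D.

\begin{theorem}
\label{thm:hdr}
If $U$ has a centered Laplace distribution, then $M_2(\alpha)=B(\alpha)$ for $0<\alpha<1/2$. The value is unchanged if the reliability ratio is required to exceed a given $\lambda_0<1$.
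\end{theorem}

Normal error behaves differently. The next result is proved in Appendix E.

\begin{theorem}
\label{thm:normal}
Let $X\sim N(0,1)$, and let $U$ be centered normal, with any reliability ratio $\lambda\in(0,1)$. For all $\alpha,\eta\in(0,1)$ there is a bounded conditional density $p(y|x)$ such that $P\{H^*(Y|X)\le\alpha\}\ge1-\eta$. In particular, $M_2(\alpha)=1$ for every $\alpha\in(0,1)$.
\end{theorem}

Under normal error, then, a naive equal-tailed 95\% interval always has coverage above 85\% by Theorem~\ref{thm:lc}, whereas a naive 95\% highest density region may almost never cover. In our example $p(y|x)$ oscillates rapidly in $x$ and $p^*(y|x)$ is nearly flat in $y$. The theorem rules out a distribution-free guarantee. It does not say that such failure is typical.

\section{Level selection}
\label{s:level}

\subsection{Level selection for estimated regions}

Table~\ref{t:values} evaluates the bounds. To secure 95\% coverage at the true covariate under Laplace error, it suffices to use either naive region with $\alpha=0.019$. For the one-sided region, $\alpha=0.0168$ suffices under any error that satisfies Conditions U. Neither choice involves the error variance.

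\begin{table}[h]
\centering
\caption{Worst-case miscoverage at the true covariate, to three decimals}
\label{t:values}
\medskip
\begin{tabular}{lcccc}
\hline
Nominal level $\alpha$ & 0.010 & 0.050 & 0.100 & 0.250\\
\hline
$M_1=M_2=B(\alpha)$ under Laplace error & 0.026 & 0.126 & 0.246 & 0.572\\
Upper bound on $M_1$ under Conditions U & 0.030 & 0.145 & 0.280 & 0.625\\
\hline
\end{tabular}
\end{table}

The guarantees pass to any consistent naive estimator. Let $\tilde p(\cdot|x)$ be a probability density for each $x$, computed from a sample of size $n$ that is independent of $(X,Y,W)$. Define $\tilde F$ and $\tilde H$ from $\tilde p$ as $F^*$ and $H^*$ are defined from $p^*$. The two corollaries below are proved in Appendix F.

\begin{corollary}
\label{cor:est}
Suppose that $(X,Y)$ has a joint density, that Conditions U hold, and that $E\int|\tilde p(y|W)-p^*(y|W)|\,dy\to0$. Then
\[
\limsup_{n\to\infty}P\{\tilde F(Y|X)\le\alpha\}\le M_1(\alpha).
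\]
If moreover $\{y:p^*(y|x)=t\}$ has Lebesgue measure zero for all $x$ and all $t>0$, then $\limsup_{n\to\infty}P\{\tilde H(Y|X)\le\alpha\}\le M_2(\alpha)$.
\end{corollary}

\subsection{Level selection for localized conformal prediction}

Applied to an empirical distribution, (\ref{eq:bayes}) is a kernel-weighted average. Our bounds therefore have a finite sample consequence for error-free data. Let $(X_j,Y_j)$, $j=1,\ldots,n+1$, be exchangeable with scalar $X_j$. Fix a score function $s$, a kernel $K$ and a bandwidth $h$. The uncalibrated localized region of Guan (2023), called baseLCP by Hore and Barber (2025), misses $Y_{n+1}$ exactly when
\begin{equation}
\frac{\sum_{j=1}^{n+1}K\{(X_j-X_{n+1})/h\}\,I\{s(X_j,Y_j)\ge s(X_{n+1},Y_{n+1})\}}{\sum_{j=1}^{n+1}K\{(X_j-X_{n+1})/h\}}\le\alpha.
\label{eq:lcp}
\end{equation}

\begin{corollary}
\label{cor:lcp}
Let $0<\alpha<1/2$. If $K$ is an even, positive, log-concave density, then (\ref{eq:lcp}) has probability at most $3\alpha-2\alpha^2$ for all $n$ and $h$. If $K(t)=e^{-|t|}/2$, then for each $h$ the supremum of this probability over $n$, the score and the data distribution is $B(\alpha)$.
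\end{corollary}

The exponential kernel is the localizer used by Guan (2023). With this localizer and one covariate, a fixed change of level can thus replace data-dependent recalibration, and $B$ gives the smallest change that always works.

\section{Discussions}
\label{s:disc}

Although the naive conditional density can be badly biased, its quantiles keep a distribution-free coverage guarantee at the true covariate under Conditions U. Under Laplace error the guarantee is known exactly and extends to highest density regions. All these statements concern coverage averaged over $X$. They say nothing about coverage at a particular covariate value or about the size of the regions, and for those purposes corrected estimators remain relevant.

Three questions are left open. First, we have not determined $M_1(\alpha)$ for normal error. We conjecture that $M_1(\alpha)\le B(\alpha)$ under Conditions U, so that Laplace error is the worst case in this class, but we have proved only the bound $3\alpha-2\alpha^2$. Second, we do not claim that the bound $2M_1(\alpha/2)$ for equal-tailed intervals is exact. Third, the reduction in Appendix A does not use the order of the real line, but the later steps do. Exact results for several error-prone covariates will need a new argument.

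\appendix

\app{Reduction to chains}

Conditions U are assumed throughout this appendix. For a distribution $Q$ of $(X,Y)$, we write $F^*_Q$ for the random variable $F^*(Y|X)$ computed under $Q$. We call $Q$ finite if it has finite support.

\subsection{Finite distributions and joint densities}

\begin{lemma}
\label{lem:finite}
For any distribution $P$ and any $\alpha<\alpha'$, one has $P(F^*_P\le\alpha)\le\sup_Q Q(F^*_Q<\alpha')$, where the supremum is over finite $Q$.
\end{lemma}

\begin{proof}
Let $Q_n$ be the empirical distribution of a random sample $(X_j,Y_j)$, $j\le n$, from $P$, and let $F^*_n(y|x)$ be computed from $Q_n$. Condition on $(X_1,Y_1)$ and apply the strong law to the numerator and denominator of (\ref{eq:bayes}). This gives $F^*_n(Y_1|X_1)\to F^*(Y_1|X_1)$ almost surely. By Fatou's lemma and exchangeability,
\begin{equation}
P(F^*_P\le\alpha)\le\liminf_n P\{F^*_n(Y_1|X_1)<\alpha'\}=\liminf_n E\,Q_n(F^*_{Q_n}<\alpha'),
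\label{eq:fatou}
\end{equation}
which proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:density}
For any finite $Q$, any $\alpha$ and any $\lambda_0<1$, there is a joint density with $\lambda>\lambda_0$ under which
\[
P\{F^*(Y|X)<\alpha\text{ and }H^*(Y|X)<\alpha\}\ge Q(F^*_Q<\alpha).
\]
\end{lemma}

\begin{proof}
Replace $Q$ by the equal mixture of $Q$ and a distant translate of $Q$ in the $x$ direction. Since $f_U$ vanishes at infinity, the finitely many strict inequalities $F^*_Q<\alpha$ persist in both copies. The variance of $X$ becomes as large as we wish.

Let $L$ be the rank of $Y$ among its distinct values. Add to $X$ an independent variable that is uniform on $[-\varepsilon,\varepsilon]$. Given $L=j$, replace $Y$ by an independent variable that is uniform on $[j,j+\tau^j]$, where $0<\tau<1$. On this interval $p^*(y|x)=\tau^{-j}P(L=j|W=x)$.

The probabilities $P(L=j|W=x)$ are bounded away from zero on the compact support of $X$. For small $\tau$, the heights of $p^*(\cdot|x)$ therefore increase strictly with $j$ on that support. On the $j$th interval we then have $F^*(y|x)\le H^*(y|x)=P(L\le j|W=x)$. By continuity of $f_U$, the strict inequalities persist when $\varepsilon$ is small.
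\end{proof}

\subsection{One covered point suffices}

\begin{definition}
An $\alpha$-chain consists of points $x_1,\ldots,x_r$, $x_{r+1}=0$, not necessarily distinct, and a random label $L\in\{1,\ldots,r+1\}$ independent of $U$, such that, with $X=x_L$ and $W=X+U$,
\begin{equation}
P(L\le j\,|\,W=x_j)\le\alpha,\qquad j=1,\ldots,r.
\label{eq:chain}
\end{equation}
Its terminal mass is $\kappa=P(L=r+1)$.
\end{definition}

\begin{lemma}
\label{lem:chain}
Let $0<\alpha<1/2$. For every finite $Q$ there is an $\alpha$-chain with terminal mass at most $Q(F^*_Q>\alpha)$.
\end{lemma}

We use the following existence theorem for the linear complementarity problem (Cottle, Pang and Stone, 1992, Section 3.8). Suppose that a square matrix $A$ is strictly copositive, meaning that $\xi^\top A\xi>0$ for all nonzero $\xi\ge0$. Then for every vector $d$ there is $\xi\ge0$ such that $A\xi\ge d$, with equality in each coordinate where $\xi$ is positive.

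\begin{proof}
Let $\kappa_0=Q(F^*_Q>\alpha)$. It is positive, because $F^*_Q=1$ at an atom with the largest response. If $\kappa_0=1$, take $r=0$. Otherwise list the atoms with $F^*_Q\le\alpha$ in nondecreasing order of response, and let $x_j$ and $\mu_j$ be their covariates and masses. Put
\[
A_{ji}=\{I(i\le j)-\alpha\}f_U(x_j-x_i),\qquad d_j(z)=\alpha f_U(x_j-z).
\]
By (\ref{eq:bayes}), the inequalities $F^*_Q\le\alpha$ imply
\[
A\mu\le\kappa_0\,E\{d(X)\,|\,F^*_Q>\alpha\}.
\]
Since $f_U$ is even,
\[
\xi^\top A\xi=(1-\alpha)f_U(0)\sum_i\xi_i^2+(1-2\alpha)\sum_{i<j}\xi_i\xi_jf_U(x_j-x_i).
\]
Hence $A^\top$ and all principal submatrices of $A$ are strictly copositive.

Choose $\xi\ge0$ with $A^\top\xi\ge\mathbf 1$ and equality on $\mathcal I=\{j:\xi_j>0\}$. For some covariate value $z$,
\[
1-\kappa_0=\mathbf 1^\top\mu\le\xi^\top A\mu\le\kappa_0\,\xi^\top d(z).
\]
Next apply the theorem to the principal submatrix indexed by $\mathcal I$. This gives $m\ge0$, supported in $\mathcal I$, with $(Am)_j\ge d_j(z)$ for $j\in\mathcal I$ and equality whenever $m_j>0$. Then
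\[
\xi^\top d(z)\le\xi^\top Am=\mathbf 1^\top m,
\]
and so $1/(1+\mathbf 1^\top m)\le\kappa_0$.

Keep the points $x_j-z$ with $m_j>0$ in their order, give them weights $m_j$, and append the point $0$ with weight one. After normalization the terminal mass is $1/(1+\mathbf 1^\top m)$. The equations $(Am)_j=d_j(z)$ say that (\ref{eq:chain}) holds with equality.
\end{proof}

By Lemmas~\ref{lem:finite} and~\ref{lem:chain}, if $\varphi$ is continuous on $(0,1/2)$ and every $\alpha$-chain has $\kappa\ge\varphi(\alpha)$, then $M_1\le1-\varphi$ on $(0,1/2)$. Chains with $r=0$ have $\kappa=1$, so below we take $r\ge1$.

\app{Proof of Theorem 3.1}

\subsection{The upper bound}

We show that every $\alpha$-chain has $\kappa\ge(1-\alpha)(1-2\alpha)$. Let $k=f_U/f_U(0)$. Two consequences of Conditions U are needed.

First, $k(t+u)\le k(t)k(u)$ for $t,u\ge0$. Integrating over $u$ gives
\begin{equation}
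P(|U|>t)\le k(t).
\label{eq:tail}
\end{equation}
Second, $f_U(w-x)$ has monotone likelihood ratio, so the distribution of $X$ given $W=w$ is stochastically nondecreasing in $w$ (Karlin, 1968).

Let $z\ge0$. If some point of the chain exceeds $z$, let $j$ be the largest label with $x_j>z$. Then $j\le r$ and $\{X>z\}\subset\{L\le j\}$, so $P(X>z|W=x_j)\le\alpha$. Stochastic monotonicity, and the same argument on the left, give
\begin{equation}
\begin{aligned}
P(X>z\,|\,W=w)&\le\alpha&&\text{for }z\ge0,\ w\le z,\\
P(X<z\,|\,W=w)&\le\alpha&&\text{for }z\le0,\ w\ge z.
\end{aligned}
\label{eq:oneside}
\end{equation}

By reflection we may assume that $x_r\ge0$. Consider the event
\[
\mathcal E=\{W\le x_r,\ X<\min(W,0)\}\cup\{x_r<W<X\}.
\]
Conditioning on $W$ and using (\ref{eq:oneside}) shows that $P(\mathcal E)\le\alpha$.

Now condition on $X=x$. If $x<0$, then $\mathcal E$ is the event $0<U\le x_r-x$. If $x>x_r$, it is the event $x_r-x<U<0$. In both cases (\ref{eq:tail}) yields
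\[
2P(\mathcal E\,|\,X=x)=P(|U|\le|x_r-x|)\ge1-k(x_r-x)\ge1-\frac{k(x_r-x)}{k(x_r)}.
\]
For $0\le x\le x_r$ the last expression is nonpositive, so it is again a lower bound for $2P(\mathcal E|X=x)$. Taking expectations, we obtain $f_W(x_r)/f_U(x_r)\ge1-2\alpha$.

Finally, (\ref{eq:chain}) with $j=r$ states that
\begin{equation}
\kappa f_U(x_r)\ge(1-\alpha)f_W(x_r).
\label{eq:last}
\end{equation}
Hence $\kappa\ge(1-\alpha)(1-2\alpha)$, and $M_1(\alpha)\le3\alpha-2\alpha^2$.

\subsection{The lower bound}

Fix $0<\theta<\min(2\alpha,1)$ and $\alpha'\in(\theta/2,\alpha)$. Let $X$ be uniform on $[0,N]$. Independently of $X$, let $Y=X$ with probability $\theta$, and let $Y=N+1$ otherwise. For large $N$ and $\sqrt N\le x\le N-\sqrt N$,
\[
F^*(x|x)=\frac{\theta\,P(0\le U\le x)}{P(x-N\le U\le x)}\le\frac{\theta}{2P(|U|\le\sqrt N)}\le\alpha'.
\]
Thus $P\{F^*(Y|X)\le\alpha'\}\ge\theta(1-2/\sqrt N)$. By Lemmas~\ref{lem:finite} and~\ref{lem:density}, both $M_1(\alpha)$ and $M_2(\alpha)$ are at least $\min(2\alpha,1)$.

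\app{Proof of Theorem 3.2}

We take $f_U(u)=e^{-|u|}/2$, fix $0<\alpha<1/2$, and put $\gamma=1-2\alpha$. For $t>0$, write
\[
T=\tanh t,\qquad a=1-\alpha(1+T),\qquad b=1-\alpha(1+1/T).
\]
Then $b<\gamma<a$. The function $g$ in (\ref{eq:g}) satisfies $g'(t)=-a\,g(t)$ for $t>0$. The substitution $s=e^{-t}$ shows that $\int g=1$.

\subsection{The least favorable distribution}

For $t>0$,
\[
g-g''=(1-a^2+a')g=\alpha(1-\alpha)(1+T)^2g.
\]
As a distribution on the real line, $g-g''$ also has an atom at zero, of mass $2(1-\alpha)g(0)=1-B(\alpha)$. It is thus a probability measure, namely the one described in (\ref{eq:lf}). The characteristic function of $U$ at $s$ is $1/(1+s^2)$, so this measure gives $f_W=g$.

Differentiating $f_W(t)=Ef_U(t-X)$ at $t>0$ gives
\[
P(X\ge t\,|\,W=t)=\frac12\Big\{1+\frac{g'(t)}{g(t)}\Big\}=\frac{\alpha}{1+e^{-2t}}.
\]
By symmetry of $X$, the probability $P(X\le-t|W=t)$ is $e^{-2t}$ times as large. The two add up to $\alpha$. With $Y=-|X|$, we therefore have $F^*(Y|X)=\alpha$ whenever $X\ne0$, an event of probability $B(\alpha)$.

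Apply Lemmas~\ref{lem:finite} and~\ref{lem:density} to this example at levels increasing to $\alpha$. Since $B$ is continuous, both suprema in (\ref{eq:M}) are at least $B(\alpha)$, even when restricted to joint densities with $\lambda>\lambda_0$.

\subsection{An auxiliary function}

Define the following functions of $t>0$:
\[
\omega=a-b=\frac{\alpha(1-T^2)}{T},\qquad c=\frac ba,\qquad v=\frac{1}{g(t)}\int_t^\infty g,\qquad\chi=\frac{1-bv}{a}.
\]
Then $v(0+)=J(\alpha)$, and
\begin{equation}
a'=-\omega T,\qquad b'=\omega/T,\qquad v'=av-1,\qquad T\le\gamma v\le1.
\label{eq:basic}
\end{equation}
The last bounds hold because, for $s\ge0$, the ratio $e^{\gamma s}g(t+s)/g(t)$ lies between $1/(1+e^{-2t})=(1+T)/2$ and $1$.

Since $a\ge(1-\alpha)(1-T)$, we can define $\beta>0$ by
\begin{equation}
\beta^2=1-cT^2=\frac{(1-\alpha)(1-T^2)}{a}\le1+T.
\label{eq:beta}
\end{equation}
From $b<\gamma$ and (\ref{eq:basic}),
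\begin{equation}
0<\frac{\chi}{v}\le\frac{\gamma/T-b}{a}=\frac{\beta^2}{T(1+T)}.
\label{eq:chi}
\end{equation}

For $S>0$ and $|D|\le TS$, put
\[
Z=\sqrt{S^2-cD^2},\qquad R=\frac{D^2}{S+Z},\qquad V(t,S,D)=vS+\chi R.
\]
On this domain $S\ge|D|/T$, and hence $Z\ge\beta|D|/T$. It follows that $Z>0$, that $V$ is smooth on a neighborhood of the domain, and that
\begin{equation}
\frac{|D|}{Z}\le\frac T\beta,\qquad\frac RZ\le\frac{T^2}{\beta(1+\beta)}.
\label{eq:ratios}
\end{equation}

\begin{lemma}
\label{lem:V}
With subscripts denoting partial derivatives, the following hold for $t>0$, $S>0$ and $|D|\le TS$:
\begin{itemize}
\item[(i)] $vS\le V\le(1+T)vS$;
\item[(ii)] $V_S\ge|V_D|$;
\item[(iii)] $V_t+(S+\sigma D)-(V_S+\sigma V_D)(aS+\sigma bD)\le0$ for $\sigma=\pm1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $0\le R\le T^2S$, (\ref{eq:beta}) and (\ref{eq:chi}).

We have $S-cR=Z$, and so $cR^2-2SR+D^2=0$. Implicit differentiation gives
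\[
V_S=v-\frac{\chi R}{Z},\qquad V_D=\frac{\chi D}{Z},\qquad V_t=v'S+\chi'R+\frac{\chi c'R^2}{2Z}.
\]
By (\ref{eq:chi}) and (\ref{eq:ratios}),
\[
\frac{\chi(R+|D|)}{vZ}\le\frac{\beta(1+\beta+T)}{(1+T)(1+\beta)}\le1,
\]
where the second inequality is equivalent to $\beta^2\le1+T$. This proves (ii).

In (iii), the coefficient of $\sigma$ is
\[
D-bDV_S-aSV_D=D\Big\{1-bv-\frac{a\chi(S-cR)}{Z}\Big\}=0.
\]
For the remaining terms, use $v'=av-1$, $D^2=R(S+Z)$ and $S=Z+cR$ to obtain
\begin{equation}
V_t+S-aSV_S-bDV_D=\chi R\Big\{\frac{\chi'}{\chi}+a-2b+\frac RZ\Big(\omega c+\frac{c'}{2}\Big)\Big\}.
\label{eq:even}
\end{equation}
By (\ref{eq:basic}), $(1-bv)'=a(1-bv)-\omega(1+v/T)$. Consequently
\begin{align*}
\frac{\chi'}{\chi}+a-2b&=\omega\Big(2+\frac Ta-\frac{1+v/T}{1-bv}\Big),\\
\omega c+\frac{c'}{2}&=\omega\,\frac{2ab+a/T+bT}{2a^2}=\omega\,\frac{(1-\alpha)\gamma(1+T)^2}{2Ta^2}.
\end{align*}
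Since $R/Z\le T^2/\beta^2$, the expression in braces in (\ref{eq:even}) is at most $\omega$ times
\begin{equation}
2+\frac{T}{1-T}\cdot\frac{(1-T)+\gamma(1+T)/2}{a}-\frac{1+v/T}{1-bv}.
\label{eq:final}
\end{equation}
Because $2a=(1-T)+\gamma(1+T)$, the first two terms add up to at most $2/(1-T)$. On the other hand,
\[
(1-T)(1+v/T)-2(1-bv)=(1+T)(\gamma v/T-1)\ge0,
\]
so the subtracted term is at least $2/(1-T)$. Hence (\ref{eq:final}) is nonpositive, which proves (iii).
\end{proof}

\subsection{The upper bound}

Consider an $\alpha$-chain. We show that $\kappa\ge(1-\alpha)/J(\alpha)$. For $z_1,z_2\ge0$, put
\begin{align*}
G_1(z_1)&=f_W(-z_1),&l_1(z_1)&=G_1(z_1)P(X<-z_1|W=-z_1),\\
G_2(z_2)&=f_W(z_2),&l_2(z_2)&=G_2(z_2)P(X>z_2|W=z_2).
\end{align*}
The right derivative of $G_i$ is $G_i'=2l_i-G_i$. By (\ref{eq:oneside}), $G_i'\le-\gamma G_i$, and so
\begin{equation}
\int_{z_i}^\infty G_i\le G_i(z_i)/\gamma.
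\label{eq:tails}
\end{equation}

Suppose that $t=(z_1+z_2)/2>0$, and set $S=G_1(z_1)+G_2(z_2)$ and $D=G_1(z_1)-G_2(z_2)$. The function $\log f_W$ is Lipschitz with constant one, so $|D|\le TS$. Also $S\le1$.

\medskip
\noindent{\it Step 1: one of the two tails decays quickly.}
We claim that at least one of the inequalities
\begin{equation}
l_1+e^{-2t}l_2\le\alpha G_1,\qquad l_2+e^{-2t}l_1\le\alpha G_2
\label{eq:alt}
\end{equation}
holds. They say that $P(X\notin[-z_1,z_2]\,|\,W=w)\le\alpha$ at $w=-z_1$ and at $w=z_2$, respectively. Both are trivial if every point of the chain lies in $[-z_1,z_2]$.

Otherwise let $j$ be the largest label with $x_j\notin[-z_1,z_2]$, and suppose that $x_j>z_2$, the other case being symmetric. By (\ref{eq:chain}), $P(X\in[-z_1,z_2]\,|\,W=x_j)\ge1-\alpha$. For $w\ge z_2$, the probability $P(X\in[-z_1,z_2]\,|\,W=w)$ is a constant multiple of $e^{-w}/f_W(w)$, which is nonincreasing in $w$. It is therefore at least $1-\alpha$ at $w=z_2$, and the claim follows.

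Let $(l_1^\circ,l_2^\circ)$ solve (\ref{eq:alt}) with two equalities. Then
\[
l_1^\circ+l_2^\circ=\alpha(1+T)S/2,\qquad l_1^\circ-l_2^\circ=\alpha(1+1/T)D/2.
\]
If $l_1>l_1^\circ$ and $l_2>l_2^\circ$, both inequalities in (\ref{eq:alt}) would fail. Hence $l_i\le l_i^\circ$ for some $i$, that is,
\begin{equation}
G_1'\le-(aS+bD)/2\qquad\text{or}\qquad G_2'\le-(aS-bD)/2.
\label{eq:alt2}
\end{equation}

\medskip
\noindent{\it Step 2: a minimum principle.}
Define the continuous function
\[
\Theta(z_1,z_2)=V(t,S,D)-\int_{z_1}^\infty G_1-\int_{z_2}^\infty G_2.
\]
Its right partial derivatives in $z_1$ and $z_2$ are
\[
\tfrac12V_t+(V_S+V_D)G_1'+\tfrac12(S+D)\quad\text{and}\quad\tfrac12V_t+(V_S-V_D)G_2'+\tfrac12(S-D).
\]
By (\ref{eq:alt2}) and parts (ii) and (iii) of Lemma~\ref{lem:V}, at least one of them is nonpositive at every point. By part (i), (\ref{eq:basic}) and (\ref{eq:tails}),
\[
\Theta\ge(v-1/\gamma)S\ge-(1-T)/\gamma,
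\]
and the right-hand side tends to zero as $t\to\infty$.

Suppose that $\Theta$ is negative at a point $(z_1^0,z_2^0)\ne(0,0)$. For small $\varepsilon>0$, the function $\Theta+\varepsilon e^{-t}$ then attains a negative minimum on the quadrant $\{z_1\ge z_1^0,\ z_2\ge z_2^0\}$. At the minimum both right partial derivatives are nonnegative. But one of them is at most $-\varepsilon e^{-t}/2$, a contradiction. Thus $\Theta\ge0$.

\medskip
\noindent{\it Step 3: conclusion.}
Let $z_1=z_2\downarrow0$. By Lemma~\ref{lem:V}(i), $V\to2J(\alpha)f_W(0)$, while the sum of the two integrals tends to one. Hence $2f_W(0)\ge1/J(\alpha)$. By (\ref{eq:last}) and the Lipschitz property of $\log f_W$,
\[
\kappa\ge2(1-\alpha)e^{|x_r|}f_W(x_r)\ge2(1-\alpha)f_W(0)\ge\frac{1-\alpha}{J(\alpha)}.
\]
By Appendix A, $M_1(\alpha)\le B(\alpha)$.

\app{Proof of Theorem 3.3}

The lower bound was proved in Section C.1. For the upper bound we construct a new response whose one-sided region misses whenever the highest density region misses $Y$. The key step adapts the classical fact that an infimum of superharmonic functions is superharmonic.

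Take $f_U(u)=e^{-|u|}/2$, and let $p^*(x,y)=f_W(x)p^*(y|x)$. With $\Leb$ denoting Lebesgue measure, define, for $s\ge0$,
\[
\ell(x,y)=\Leb\{y':p^*(x,y')>p^*(x,y)\},\qquad\Lambda_s(x)=\inf_{\Leb(C)\le s}\int_{C^c}p^*(x,y)\,dy.
\]
The infimum is attained by filling $C$ with the largest values of $p^*(x,\cdot)$. In particular, it is attained by a set $C_s(x)$ on which $\ell(x,\cdot)\le s$, and
\begin{equation}
\Lambda_{\ell(x,y)}(x)=f_W(x)H^*(y|x)\qquad\text{whenever }p^*(x,y)>0.
\label{eq:LH}
\end{equation}
Since $f_U$ is positive, $p^*(X,Y)>0$ and $\ell(X,Y)<\infty$ almost surely. The function $\Lambda_s(x)$ is continuous in $s$, because $p^*(x,\cdot)$ is integrable. It is continuous in $x$, because $p^*(x',y)\le e^{|x-x'|}p^*(x,y)$.

For $0<\varepsilon<1$, let $q$ be the density of $\sqrt\varepsilon\,U$. Comparing characteristic functions gives the geometric stability of the Laplace distribution (Kotz, Kozubowski and Podg\'orski, 2001):
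\begin{equation}
f_U=\varepsilon q+(1-\varepsilon)\,q*f_U=\sum_{j\ge1}\varepsilon(1-\varepsilon)^{j-1}q^{*j}.
\label{eq:geo}
\end{equation}
With convolution acting on the first argument, it follows that
\[
p^*(x,y)=\varepsilon(q*p)(x,y)+(1-\varepsilon)(q*p^*)(x,y).
\]
Integrate this identity over $y\notin C_s(x)$. The set $C_s(x)$ is also a competitor in the definition of $\Lambda_s(x')$ for every $x'$. Therefore
\[
\Lambda_s\ge\varepsilon\rho_\varepsilon+(1-\varepsilon)\,q*\Lambda_s,\qquad\text{where }\rho_\varepsilon(x)=\int I\{\ell(x,y)>s\}(q*p)(x,y)\,dy.
\]
Iterating this inequality and using (\ref{eq:geo}), we obtain
\[
\Lambda_s\ge\sum_{j\ge1}\varepsilon(1-\varepsilon)^jq^{*j}*\rho_\varepsilon=(1-\varepsilon)f_U*\rho_\varepsilon.
\]
As $\varepsilon\to0$, $q*p\to p$ in $L_1(\mathbb R^2)$. Since $f_U$ is bounded, we conclude that, for every $x$,
\[
\Lambda_s(x)\ge f_W(x)\,P\{\ell(X,Y)>s\,|\,W=x\}.
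\]
For $s>0$, continuity in $s$ lets us replace ``$>s$'' by ``$\ge s$''. For $s=0$ the resulting inequality is trivial.

Let $Y^\dagger=-\ell(X,Y)$, and let $F^\dagger$ be the naive distribution function for the pair $(X,Y^\dagger)$. We have shown that $F^\dagger(-s|x)\le\Lambda_s(x)/f_W(x)$ for all $x$ and $s\ge0$. By (\ref{eq:LH}),
\[
F^\dagger(Y^\dagger|X)\le H^*(Y|X)\qquad\text{almost surely.}
\]
Theorem~\ref{thm:lap} applies to arbitrary distributions, including that of $(X,Y^\dagger)$. It gives $P\{H^*(Y|X)\le\alpha\}\le B(\alpha)$.

\app{Proof of Theorem 3.4}

The response takes values in $[0,2\pi)$, and $d(\cdot,\cdot)$ denotes distance modulo $2\pi$. Most of the mass of $p(\cdot|x)$ will lie near $Nx$ for a large integer $N$, a feature that normal error almost erases. A small second component will then place the minimum of $p^*(\cdot|x)$ near $Nx$.

Given $W=w$, $X$ is $N(\lambda w,1-\lambda)$, so
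\begin{equation}
E(e^{itX}|W=w)=e^{i\lambda tw-(1-\lambda)t^2/2}.
\label{eq:post}
\end{equation}
Let $m=\lceil N^{7/4}\rceil$. We use the standard superoscillating function (see Berry and Popescu, 2006)
\[
\Phi(w)=\{\cos(w/m)+iN\sin(w/m)\}^m=\sum_{j=0}^mc_je^{it_jw}.
\]
By the binomial theorem, $t_j=1-2j/m\in[-1,1]$ and $\sum_j|c_j|=N^m$. Clearly $|\Phi|\ge1$. On any fixed bounded interval, an argument of $\Phi(w)$ is
\[
\vartheta(w)=m\arctan\{N\tan(w/m)\}=Nw+O(N^3/m^2)=Nw+o(1).
\]
Put $\delta=N^{-m}e^{-(1-\lambda)/(2\lambda^2)}$ and
\[
\Psi(x)=\delta\sum_{j=0}^mc_je^{(1-\lambda)t_j^2/(2\lambda^2)}e^{it_jx/\lambda}.
\]
Then $|\Psi|\le1$, and $E\{\Psi(X)|W=w\}=\delta\Phi(w)$ by (\ref{eq:post}).

Fix $\varepsilon\in(0,1)$ and $x_0$ such that $(1-\varepsilon)P(|X|\le x_0)\ge1-\eta$. Let $\psi\ge0$ be smooth and $2\pi$-periodic, with integral one over a period, and with $\psi(y)=0$ when $d(y,0)>\pi\alpha/4$. Define the bounded conditional density
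\[
p(y|x)=(1-\varepsilon)\psi(y-Nx)+\frac{\varepsilon}{2\pi}\big[1-\mathrm{Re}\{e^{-iy}\Psi(x)\}\big],\qquad0\le y<2\pi.
\]
Expanding $\psi$ in its Fourier series and using (\ref{eq:post}) gives
\[
E\{\psi(y-NX)|W=w\}=\frac1{2\pi}+O(e^{-(1-\lambda)N^2/2})
\]
uniformly in $y$ and $w$. The remainder is $o(\delta)$, because $\log(1/\delta)=O(N^{7/4}\log N)$. Hence, uniformly in $y$ and $|x|\le x_0$,
\begin{equation}
p^*(y|x)=\frac1{2\pi}\Big(1-\varepsilon\delta|\Phi(x)|\,[\cos\{y-\vartheta(x)\}+o(1)]\Big).
\label{eq:flat}
\end{equation}

Let $N$ be large, $|x|\le x_0$ and $d(y,Nx)\le\pi\alpha/4$. Then $d\{y,\vartheta(x)\}\le\pi\alpha/2$. Note that $\cos(\pi\alpha/2)>\max\{0,\cos(\pi\alpha)\}$. By (\ref{eq:flat}), every $y'\in[0,2\pi)$ with $p^*(y'|x)\le p^*(y|x)$ therefore satisfies $d\{y',\vartheta(x)\}<\pi\alpha$ and $p^*(y'|x)<1/(2\pi)$. These $y'$ form a set of length at most $2\pi\alpha$, so $H^*(y|x)\le\alpha$. The pairs $(x,y)$ just considered have probability at least $(1-\varepsilon)P(|X|\le x_0)\ge1-\eta$.

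\app{Proofs of Corollaries 4.1 and 4.2}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
The functions $x\mapsto E\int|\tilde p(y|x)-p^*(y|x)|\,dy$ are bounded by two and tend to zero in $L_1(f_W\,dx)$. Since $f_W>0$, they also tend to zero in mean under the density of $X$. In the same way, the bounded functions $E\min\{1,|\tilde p(y|x)-p^*(y|x)|\}$ tend to zero in $L_1(f_W\,dx\,dy)$, and hence in mean under $p(x,y)$. Thus, in probability,
\[
\int|\tilde p(y|X)-p^*(y|X)|\,dy\to0,\qquad\tilde p(Y|X)\to p^*(Y|X)>0.
\]
The first limit gives $\tilde F(Y|X)\to F^*(Y|X)$ in probability.

The map $(f,t)\mapsto\int fI(f\le t)$ is continuous on $L_1\times(0,\infty)$ at every pair with $\Leb(f=t)=0$. Under the additional assumption, we therefore also have $\tilde H(Y|X)\to H^*(Y|X)$ in probability. Both claims follow from the portmanteau theorem applied to the closed set $(-\infty,\alpha]$.
\end{proof}

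\begin{proof}[Proof of Corollary~\ref{cor:lcp}]
Take $f_U=h^{-1}K(\cdot/h)$, and let $Q$ be the empirical distribution of the $n+1$ pairs $(X_j,-s(X_j,Y_j))$. By exchangeability, the probability of (\ref{eq:lcp}) is $E\,Q(F^*_Q\le\alpha)$, which is at most $M_1(\alpha)$. Theorems~\ref{thm:lc} and~\ref{thm:lap} give the upper bounds.

For sharpness, take $s(x,y)=-y$ and sample independently from the least favorable distribution at a level $\alpha'<\alpha$, with the covariate multiplied by $h$. By (\ref{eq:fatou}), the limit inferior of the probability of (\ref{eq:lcp}) as $n\to\infty$ is at least $B(\alpha')$. Now let $\alpha'\uparrow\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{barber} Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. {\it Annals of Statistics}, 49, 486--507.

\bibitem{berry} Berry, M. V. and Popescu, S. (2006). Evolution of quantum superoscillations and optical superresolution without evanescent waves. {\it Journal of Physics A}, 39, 6965--6977.

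\bibitem{cdh} Carroll, R. J., Delaigle, A. and Hall, P. (2009). Nonparametric prediction in measurement error models. {\it Journal of the American Statistical Association}, 104, 993--1003.

\bibitem{crsc} Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). {\it Measurement Error in Nonlinear Models: A Modern Perspective}, 2nd ed. Chapman \& Hall/CRC.

\bibitem{cps} Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). {\it The Linear Complementarity Problem}. Academic Press.

\bibitem{dw} Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\it Annals of Statistics}, 8, 231--239.

\bibitem{einbinder} Einbinder, B.-S., Feldman, S., Bates, S., Angelopoulos, A. N., Gendler, A. and Romano, Y. (2022). Label noise robustness of conformal prediction. arXiv:2209.14295.

\bibitem{ft} Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. {\it Annals of Statistics}, 21, 1900--1925.

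\bibitem{guan} Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. {\it Biometrika}, 110, 33--50. arXiv:2106.08460.

\bibitem{hb} Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. {\it Journal of the Royal Statistical Society, Series B}, 87. arXiv:2310.07850.

\bibitem{hz} Huang, X. and Zhou, H. (2020). Conditional density estimation with covariate measurement error. arXiv:2001.02673.

\bibitem{hbg} Hyndman, R. J., Bashtannyk, D. M. and Grunwald, G. K. (1996). Estimating and visualizing conditional densities. {\it Journal of Computational and Graphical Statistics}, 5, 315--336.

\bibitem{jm} Jiang, F. and Ma, Y. (2024). Prediction in measurement error models. arXiv:2405.10461.

\bibitem{karlin} Karlin, S. (1968). {\it Total Positivity}, Vol. I. Stanford University Press.

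\bibitem{kkp} Kotz, S., Kozubowski, T. J. and Podg\'orski, K. (2001). {\it The Laplace Distribution and Generalizations}. Birkh\"auser.

\bibitem{meng} Meng, X.-L. (1994). Posterior predictive $p$-values. {\it Annals of Statistics}, 22, 1142--1160.

\bibitem{rosenblatt} Rosenblatt, M. (1969). Conditional probability density and regression estimators. In {\it Multivariate Analysis II}, 25--31. Academic Press.

\end{thebibliography}

\end{document}
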